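# The Inverse Problem for k-Subwords with Multiplicities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-deck of a word records how many times each word of length $k$ occurs in it as a scattered subword. We study the problem of deciding whether a vector of integers, written in binary, is a $k$-deck. We prove that it is PSPACE-complete for $k=3$ over a fixed, sufficiently large alphabet, and over two letters for a fixed, sufficiently large $k$. In both cases decks are universal: a set of natural numbers is context-sensitive in binary notation if and only if it equals $\{x : P(x)\text{ is a }k\text{-deck}\}$ for some vector $P$ of integer-valued polynomials. For $k\ge4$ over two or more letters, and for $k=3$ over five or more, the problem lies outside the polynomial hierarchy unless that hierarchy collapses. For $k\le2$ it is known to be in NP.

## 1 Introduction.

Many methods of inference replace a word by a description of the short patterns that it contains. A basic question about such a representation is which descriptions come from actual words. When the patterns are segments of length $k$, counted with multiplicity, the question amounts to the existence of an Eulerian path and is easy (see [1]). Scattered subwords are the other classical choice. Their presence defines the piecewise testable languages, and their numbers of occurrences underlie subword histories [15] and subsequence kernels [10].

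In their work on learning piecewise testable languages, Ruiz and García [21] recall that the Magnus transformation gives the subwords of a word with their multiplicities. They then raise the *inverse problem*, which asks whether a given collection is that of the $k$-subwords of some word. They state it for sets. Here we treat the version that keeps the multiplicities, that is, the inversion of the truncated Magnus transformation itself.

The multiset of $k$-subwords is called the $k$-deck. There is much work on when it determines the word [14], [5] and on how many decks there are [3], [18]. Less is known about recognizing decks. For fixed $k$ and a fixed alphabet they can be enumerated in time polynomial in the length of the word (see [3]), but this length is exponential in the size of the deck. The closest earlier result is due to Lohrey and Thumm [11, Proposition 5.4]. They call the problem *binary $k$-realization* and prove that for $k=2$ it is in NP, even when the alphabet is part of the input.

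Hardness is known for several neighbouring questions. Seki [22] proved that solvability of polynomial equations in subword counts is undecidable, and NP-hard in degree two over two letters. Fazekas, Huang and Mercaş [6] reduce a factoring problem to a question about the subwords of binary words with a given 2-deck. Roman'kov [20] constructed finitely generated submonoids of free nilpotent groups with undecidable membership (see also [2]). In these results the reduction chooses the equations, the additional condition or the generators. In the inverse problem it can choose nothing but the counts, and it has to supply all of them. We know of no earlier hardness result for this problem with $k$ and the alphabet both fixed.

We show in this work that there are constants $q_0$ and $k_0$ with the following property. If $k\ge3$ and there are at least $q_0$ letters, or if $k\ge k_0$ and there are at least two, then the sets
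$$\{x\in\mathbb N : P(x)\text{ is a }k\text{-deck}\},$$
with $P$ a vector of integer-valued polynomials, are exactly the context-sensitive sets (Theorem 1). For instance, there is a $P$ such that $P(x)$ is a 3-deck exactly when $x$ is prime. It follows that in these cases the inverse problem is PSPACE-complete, although an instance consists of a constant number of integers (Theorem 2). As a consequence, Jerrum's PSPACE-completeness theorem for shortest products of permutations [8] holds already for nilpotent groups of class at most three.

We do not compute $q_0$ and $k_0$, but a second argument covers small parameters (Theorem 3). Together with [11], it shows the following for alphabets of at least two letters. Unless the polynomial hierarchy collapses, the problem is in NP exactly when $k\le2$, with three possible exceptions: $k=3$ over two, three or four letters.

## 2 Definitions and notation.

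Let $\Sigma$ be an alphabet of $q$ letters, let $\lambda$ be the empty word, and let $\mathbb N=\{0,1,\dots\}$. An *occurrence* of $u$ in $w$ is a set of positions of $w$, not necessarily consecutive, that spells $u$. The number of occurrences is $|w|_u$, with $|w|_\lambda=1$. For $k\ge1$, the *$k$-deck* of $w$ is
$$D_k(w)=(|w|_u)_{u\in\Sigma^k}.$$
For fixed $q$ and $k$, the problem $\mathrm{INV}(q,k)$ asks whether a vector of $\mathbb Z^{\Sigma^k}$, written in binary, is the $k$-deck of some word.

We write $w\sim_k w'$ if $|w|_u=|w'|_u$ whenever $|u|\le k$. This is the $k$-binomial equivalence of [19].

Let $R$ be the ring of integer polynomials in the noncommuting variables $\Sigma$, with all words longer than $k$ set to zero. The *Magnus transformation* is the multiplicative morphism $\mu:\Sigma^*\to R$ given by $\mu(a)=1+a$. Expanding the product gives
$$\mu(w)=\sum_{|u|\le k}|w|_u\,u .$$
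Thus $w\sim_k w'$ means $\mu(w)=\mu(w')$, and $\sim_k$ is a congruence. Since $(\mu(w)-1)^{k+1}=0$, the element $\mu(w)$ is invertible and
$$\mu(w)^n=\sum_{i=0}^k\binom ni(\mu(w)-1)^i\qquad(n\in\mathbb Z).\tag{1}$$
Binomial coefficients are always read as polynomials in their upper argument.

Counting the pairs formed by an occurrence of $u$ and a set of $k$ positions containing it gives
$$\sum_{v\in\Sigma^k}|w|_v\,|v|_u=\binom{|w|-|u|}{k-|u|}\,|w|_u\qquad(|u|\le k).\tag{2}$$
If $|w|\ge k$, the case $u=\lambda$ determines $|w|$ from $D_k(w)$, and the other cases then determine $\mu(w)$. This computation takes polynomial time.

A set $S\subseteq\mathbb N$ is *context-sensitive* if the binary expansions of its elements form a context-sensitive language. Equivalently [9], they are accepted by a nondeterministic Turing machine in linear space. A *polynomial curve* is a map $P:\mathbb N\to\mathbb Z^{\Sigma^k}$ whose coordinates are polynomials with rational coefficients.

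## 3 Saturated monoids.

A function $f:\Sigma^*\to\mathbb Q$ has *degree at most $d$* if it is a linear combination of the functions $w\mapsto|w|_u$ with $|u|\le d$. For a letter $a$, define
$$(T_af)(w)=\sum_{w=pas}f(p),$$
where the sum has one term for each occurrence of $a$ in $w$. A language is *$k$-saturated* if it is a union of classes of $\sim_k$.

**Properties** (see [12, Chapter 6]):

1. If $f$ and $g$ have degrees at most $d$ and $d'$, then $fg$ has degree at most $d+d'$. To see this, classify the pairs of occurrences counted by $|w|_u|w|_v$ according to the word spelled by their union.
2. If $f$ has degree at most $d$, then $T_af$ has degree at most $d+1$, because $T_a|\cdot|_u=|\cdot|_{ua}$.
3. The common zeros of functions of degree at most $k$ form a $k$-saturated language.
4. For $k\ge1$, a $k$-saturated language remains saturated when $k$ is increased or the alphabet is enlarged.

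### 3.1 Runs of counter machines

A *counter machine* has finitely many states, which are integers and include $0$, and finitely many counters with values in $\mathbb Z$. It has a finite set $E$ of transitions. Each $e\in E$ has a source state $\mathrm{src}(e)$, a target state $\mathrm{tgt}(e)$, an integer vector $\Delta(e)$ and a set $Z(e)$ of tested counters. It can be taken when the state is $\mathrm{src}(e)$ and the counters in $Z(e)$ are zero. It then adds $\Delta(e)$ to the counters and moves to $\mathrm{tgt}(e)$.

A word of $E^*$ is a *run* if it can be executed from state $0$ with all counters zero. The run is *closed* if it ends in that same configuration.

The next lemma checks all the tests of a run by one sum. Accumulating zero tests in this way is a familiar device; compare the controlling counters of [4].

**Lemma 1.** *The runs of a counter machine are the zeros of a function of degree at most 3. The closed runs form a 3-saturated submonoid of $E^*$.*

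*Proof:* Put
$$\sigma(w)=\sum_{e}|w|_e\,(\mathrm{tgt}(e)-\mathrm{src}(e)),\qquad \kappa_i(w)=\sum_e|w|_e\,\Delta_i(e).$$
These functions have degree at most 1. After a run $p$, the state is $\sigma(p)$ and the $i$-th counter is $\kappa_i(p)$. The function
$$\Phi=\sum_{e\in E}T_e\Big((\sigma-\mathrm{src}(e))^2+\sum_{i\in Z(e)}\kappa_i^2\Big)$$
has degree at most 3. Its value on $w$ is a sum of nonnegative terms, one for each prefix $pe$ of $w$. If $p$ is a run, the term for $pe$ vanishes exactly when $pe$ is a run. By induction on the prefixes, $\Phi(w)=0$ exactly when $w$ is a run.

The closed runs are the common zeros of $\Phi$, $\sigma$ and the $\kappa_i$. They include $\lambda$ and are closed under concatenation. ∎

Let $L$ be a language and let $\alpha,\beta,\rho$ be words. We say that $L$ is *universal with respect to* $\alpha,\beta,\rho$ if, for every context-sensitive $S\subseteq\mathbb N$, there are $m,c\in\mathbb N$ such that for all $x\in\mathbb N$:

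- **(a)** if $x\in S$, then some word of $L$ of length at most $(x+2)^c$ begins with $\alpha^m\beta^x\rho$;
- **(b)** if some word of $L$ begins with $\alpha^m\beta^x\rho$, then $x\in S$.

**Lemma 2.** *There is a counter machine whose set of closed runs is universal with respect to three of its transitions.*

*Proof:* We use the standard simulation of a tape by counters [16]. Fix a universal nondeterministic one-tape Turing machine $V$ with linear space overhead. It starts with the binary expansions of $m$ and $x$ on the two sides of its head, ignores leading zeros, and accepts exactly when machine number $m$ accepts $x$. If that machine works in linear space, then $V$ uses $O(\log(x+2))$ cells on the unpadded input, with a constant depending on $m$.

Number the tape symbols $0,\dots,b-1$, with $0$ as the blank. Keep the state of $V$ and the scanned symbol in the finite control. Store each half of the tape in a counter as a numeral in base $b$, the cell nearest to the head being least significant. A step of $V$ then consists of one push and one pop. On a counter $X\ge0$, with an auxiliary counter $Y=0$, these operations are performed as follows.

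- *Push $r$.* Repeat $(X,Y)\leftarrow(X-1,Y+b)$, then test $X=0$. Repeat $(X,Y)\leftarrow(X+1,Y-1)$, then test $Y=0$. Add $r$ to $X$.
- *Pop $r$.* Subtract $r$ from $X$. Repeat $(X,Y)\leftarrow(X-b,Y+1)$, then test $X=0$. Repeat $(X,Y)\leftarrow(X+1,Y-1)$, then test $Y=0$.

Each repetition is a loop at a state, and each test is a transition leaving that state. An execution that chooses a wrong number of repetitions, or pops a wrong digit, cannot pass the tests. The correct execution takes $O(X+1)$ steps.

At state $0$ put loops $\alpha$ and $\beta$, which increment two input counters, and a transition $\rho$, which starts the simulation. The simulation first builds the initial tape by popping the input counters in base 2 and pushing in base $b$. At the accepting state put loops that decrement the counters, and a transition to state $0$. There is no other way back to state $0$.

Let $m$ be the number of a linear space machine for $S$. A closed run beginning with $\alpha^m\beta^x\rho$ must reach the accepting state, which proves (b). If $x\in S$, then $V$ has an accepting computation that repeats no configuration. Its length and the counter values used to simulate it are $2^{O(\log(x+2))}$. Simulating it and emptying the counters proves (a). ∎

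From now on, $q_0$ is the number of transitions of this machine and $k_0=6q_0-3$.

### 3.2 Two letters

**Lemma 3.** *Let $E=\{1,\dots,q\}$ with $q\ge2$, and let $\varphi:E^*\to\{a,b\}^*$ be the morphism $\varphi(i)=a^ib^{2i}a^i$. If $L\subseteq E^*$ is 3-saturated, then $\varphi(L)$ is $(6q-3)$-saturated.*

*Proof:* Call $h(y)=|y|_a-|y|_b$ the *height* of $y$, and call the words $a^ib^{2i}a^i$, for all $i\ge1$, *codewords*.

*Products of codewords.* Let $g=T_b(2h-1)$, which has degree at most 2. Reading $a$ does not change $g$. Reading a block of $b$'s that goes from height $i$ to height $j$ adds $i^2-j^2$ to $g$. We claim that $y$ is a product of codewords if and only if
$$h(y)=g(y)=(T_a(g^2))(y)=0.\tag{3}$$

In a product of codewords, each maximal block of $b$'s goes from some height $i$ to $-i$, so (3) holds. Conversely, (3) says that $g$ vanishes before every $a$ and at the end of $y$. It therefore vanishes at both ends of every maximal block of $b$'s. Such a block must then go from some height $i\ge1$ to $-i$. Since $y$ begins and ends at height zero, it is a product of codewords. The equations (3) have degree at most 5.

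*The image of $\varphi$.* For an odd polynomial $Q$, put $\omega_Q(z)=\frac12(Q(z)-Q(z-1))$. Give each occurrence of $b$ the weight $\omega_Q(z)$, where $z$ is the height just before it. The weights in the codeword $a^ib^{2i}a^i$ telescope to
$$\tfrac12\,(Q(i)-Q(-i))=Q(i).\tag{4}$$

Take $Q(z)=z\prod_{j=1}^q(z^2-j^2)$. It vanishes on $1,\dots,q$ and is positive on larger integers. Hence a product of codewords lies in $\varphi(E^*)$ exactly when $T_b(\omega_Q(h))$ vanishes on it. This function has degree at most $2q+1$. As $6q-3\ge\max(5,2q+1)$, the language $\varphi(E^*)$ is $(6q-3)$-saturated.

*Recovering the counts.* For $i\in E$, let $\omega_i$ be the weight associated with the odd polynomial
$$\frac zi\prod_{j\in E,\ j\ne i}\frac{z^2-j^2}{i^2-j^2}.$$
By (4), the total $\omega_i$-weight of $\varphi(j)$ is 1 if $j=i$ and 0 otherwise. Define $F_\lambda=1$ and $F_{ui}=T_b(F_u\cdot\omega_i(h))$ for $u\in E^*$. Then $F_u$ has degree at most $(2q-1)|u|$.

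For $u=i_1\cdots i_r$, the value $F_u(\varphi(w))$ is a sum over increasing $r$-tuples of occurrences of $b$. Each tuple contributes the product of its respective weights $\omega_{i_1},\dots,\omega_{i_r}$. The tuples that meet $r$ different codewords contribute $|w|_u$ in total.

Group the other tuples by the set of positions of $w$ whose codewords they meet. Every codeword starts at height zero, so the contribution of a group depends only on the subword of $w$ at these positions. Hence
$$F_u(\varphi(w))=|w|_u+\sum_{|v|<|u|}c_{u,v}\,|w|_v,$$
with constants $c_{u,v}$ independent of $w$. By induction on $|u|\le3$, the relation $\varphi(w)\sim_{6q-3}\varphi(w')$ implies $w\sim_3w'$.

Finally, let $y\sim_{6q-3}\varphi(w)$ with $w\in L$. Then $y=\varphi(w')$ for some $w'$, and $w'\sim_3w$. So $w'\in L$. ∎

We call the pair $(q,k)$ *large* if $q\ge q_0$ and $k\ge3$, or if $q\ge2$ and $k\ge k_0$.

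**Lemma 4.** *If $(q,k)$ is large, then $\Sigma^*$ has a $k$-saturated submonoid that is universal with respect to some words $\alpha,\beta,\rho$.*

*Proof:* The first case follows from Lemmas 1 and 2 and Property 4. For the second, apply $\varphi$ and use Lemma 3 and Property 4. Condition (a) is preserved because $\varphi$ multiplies lengths by at most $4q_0$. Condition (b) is preserved because no codeword is a prefix of another. ∎

## 4 A common extension for the words of a monoid.

By Lemma 4, subword counts can certify that a word is a correct computation. This does not yet give a reduction, because the deck of an accepting computation is not known in advance. We now show that all words of bounded length in a monoid can be extended, inside the monoid, to words with one and the same deck. This deck depends polynomially on the length bound.

The existence of common multiples in subsemigroups of nilpotent groups is classical (see [17]). We need the following uniform version, in which the monoid does not have to be finitely generated.

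**Lemma 5.** *Let $L$ be any submonoid of $\Sigma^*$ and let $k\ge0$. There are words $g_1,\dots,g_r\in L$ and polynomials $B_1,\dots,B_r$ with coefficients in $\mathbb N$ such that the words*
$$t(N)=g_1^{B_1(N)}\cdots g_r^{B_r(N)}\qquad(N\in\mathbb N)$$
*have the following property. For every $w\in L$ with $|w|\le N$, there is $v\in L$ with $wv\sim_kt(N)$.*

*Proof:* We use induction on $k$. For $k=0$, take $r=0$ and $v=\lambda$.

Let $k\ge1$. If $x\sim_{k-1}y$ and $x'\sim_{k-1}y'$, then
$$D_k(xx')-D_k(yy')=\big(D_k(x)-D_k(y)\big)+\big(D_k(x')-D_k(y')\big).\tag{5}$$
Indeed, $|xx'|_u=\sum_{u=u_1u_2}|x|_{u_1}|x'|_{u_2}$, and the terms with both $u_1$ and $u_2$ nonempty are the same for $yy'$.

Let $\Lambda$ be the subgroup of $\mathbb Z^{\Sigma^k}$ generated by the vectors $D_k(x)-D_k(y)$ with $x,y\in L$ and $x\sim_{k-1}y$. It is generated by finitely many of them, say
$$\delta_i=D_k(x_i)-D_k(y_i),\qquad i=1,\dots,s.$$
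There is $C\in\mathbb N$ such that every $\delta\in\Lambda$ can be written as $\sum_in_i\delta_i$ with integers $|n_i|\le C\|\delta\|_\infty$. To obtain $C$, express a basis of $\Lambda$ in terms of the $\delta_i$, and note that the coordinates of $\delta$ in this basis depend linearly on $\delta$.

Let $t(N)$ be the family given by induction for $k-1$. Put
$$B=B(N)=C\,(N+|t(N)|)^k,\qquad z=x_1^By_1^B\cdots x_s^By_s^B .$$
The polynomial $B(N)$ has coefficients in $\mathbb N$. We show that the family $t(N)z$ works for $k$.

Let $w\in L$ with $|w|\le N$. Choose $v\in L$ with $wv\sim_{k-1}t(N)$, taking $v=\lambda$ if $k=1$. If $k\ge2$, then $|wv|=|t(N)|$. In either case both $wv$ and $t(N)$ have length at most $N+|t(N)|$. The vector
$$\delta=D_k(t(N))-D_k(wv)$$
lies in $\Lambda$, and its norm is at most $(N+|t(N)|)^k$. So $\delta=\sum_in_i\delta_i$ with $|n_i|\le B$. Define
$$z'=x_1^{B+n_1}y_1^{B-n_1}\cdots x_s^{B+n_s}y_s^{B-n_s}\in L.$$
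Then $z'\sim_{k-1}z$, and repeated use of (5) gives $D_k(z')-D_k(z)=\delta$. Therefore $wvz'\sim_{k-1}t(N)z$, and by (5)
$$D_k(wvz')-D_k(t(N)z)=-\delta+\delta=0 .$$
Thus $w(vz')\sim_kt(N)z$. ∎

If $L$ contains a nonempty word $g$, we may also require $|t(N)|\ge N+k$, by appending $g^{N+k}$ to both $t(N)$ and $v$.

### 4.1 Example

Let $L=\{ab,ba\}^*$ and $k=3$. Suppose that $w$ consists of $i\le N$ blocks $ab$ and $j\le N$ blocks $ba$, in an unknown order. The word $w'=w(ab)^{N-i}(ba)^{N-j}$ has $N$ blocks of each kind.

We can sort $w'$ into $(ab)^N(ba)^N$ by some number $n\le N^2$ of replacements of $baab$ by $abba$. As $abba\sim_2baab$, each replacement preserves the class modulo $\sim_2$ and adds $D_3(abba)-D_3(baab)$ to the 3-deck. Hence
$$w'\,(abba)^n(baab)^{N^2-n}\ \sim_3\ (ab)^N(ba)^N(baab)^{N^2}.$$
The extension depends on $w$, but the right-hand side depends only on $N$.

## 5 Universality and complexity

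### 5.1 Universality

**Theorem 1.** *Let $(q,k)$ be large. A set $S\subseteq\mathbb N$ is context-sensitive if and only if there is a polynomial curve $P$ such that*
$$S=\{x\in\mathbb N: P(x)\text{ is the }k\text{-deck of a word over }\Sigma\}.$$

*Proof:* We first show that $\mathrm{INV}(q,k)$ is in nondeterministic linear space for all fixed $q$ and $k$. The zero vector is a deck, and a vector with a negative entry is not. For any other vector, let $s$ be the sum of its entries. A solution $y$ satisfies $\binom{|y|}k=s$, so $|y|\le s+k$. Guess $y$ letter by letter, storing only the image under $\mu$ of the current prefix. This is a constant number of integers, each at most $(s+k)^k$.

Since $P(x)$ can be computed and stored in space $O(\log(x+2))$, every set of the stated form is context-sensitive.

Conversely, let $S$ be context-sensitive. Take $L,\alpha,\beta,\rho$ from Lemma 4, and take $m,c$ satisfying (a) and (b). Put $z_x=\alpha^m\beta^x\rho$, and increase $c$ so that $|z_x|\le(x+2)^c$ for all $x$. Take the family $t(N)$ of Lemma 5, with $|t(N)|\ge N+k$. Define
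$$t_x=t\big((x+2)^c\big),\qquad \ell_x=|t_x|-|z_x|\ge k,\qquad G(x)=\mu(z_x)^{-1}\mu(t_x).$$
By (1), the coefficient $G_u(x)$ of each word $u$ in $G(x)$ is an integer-valued polynomial in $x$. Let $P(x)=(G_u(x))_{u\in\Sigma^k}$. We prove that the following are equivalent:

- (i) $x\in S$;
- (ii) $G(x)=\mu(y)$ for some word $y$;
- (iii) $P(x)=D_k(y)$ for some word $y$.

*(i) implies (ii).* By (a), there is a word $z_xw\in L$ of length at most $(x+2)^c$. Lemma 5 gives $v$ with $z_xwv\sim_kt_x$. Hence $\mu(wv)=G(x)$.

*(ii) implies (i).* We have $z_xy\sim_kt_x$ and $t_x\in L$. Since $L$ is $k$-saturated, $z_xy\in L$. By (b), $x\in S$.

*(ii) implies (iii).* Take the coefficients of the words of length $k$.

*(iii) implies (ii).* Fix $x$ and apply (2) to the words $z_x^nt_x$ for $n\in\mathbb N$. By (1), this gives polynomial identities in $n$ for the coefficients of $\mu(z_x)^n\mu(t_x)$. They remain true at $n=-1$, so
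$$\sum_{v\in\Sigma^k}G_v(x)\,|v|_u=\binom{\ell_x-|u|}{k-|u|}\,G_u(x)\qquad(|u|\le k).$$
Compare this with (2) for the word $y$. The left-hand sides are equal. For $u=\lambda$ we get $\binom{|y|}k=\binom{\ell_x}k\ge1$, so $|y|=\ell_x$. Every factor $\binom{\ell_x-|u|}{k-|u|}$ is positive. Hence $|y|_u=G_u(x)$ for all $|u|\le k$. ∎

### 5.2 Space complexity

**Theorem 2.** *If $(q,k)$ is large, then $\mathrm{INV}(q,k)$ is PSPACE-complete. It belongs to $\mathrm{NSPACE}(n)$ but to no class $\mathrm{NSPACE}(n^{1-\varepsilon})$ with $0<\varepsilon<1$, where $n$ is the size of the input.*

*Proof:* Membership in $\mathrm{NSPACE}(n)$ was shown above, and membership in PSPACE follows by Savitch's theorem.

A fixed polynomial curve can be evaluated in logarithmic space, and its value has size linear in the size of the argument. By Theorem 1, every context-sensitive set reduces to $\mathrm{INV}(q,k)$ by such a map. The true quantified Boolean formulas, coded as integers, form a context-sensitive set that is PSPACE-complete. This proves hardness.

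If $\mathrm{INV}(q,k)$ were in $\mathrm{NSPACE}(n^{1-\varepsilon})$, the same reductions would give $\mathrm{NSPACE}(n)\subseteq\mathrm{NSPACE}(n^{1-\varepsilon})$. This contradicts the hierarchy theorem for nondeterministic space (see [7]). ∎

By the equivalence of (i) and (ii), the theorem also holds when the counts of all words of length at most $k$ are given, as in [11].

Jerrum [8] proved that the following problem is PSPACE-complete: given permutations $\pi_1,\dots,\pi_q,\pi$ of a finite set and an integer $\ell$ in binary, decide whether $\pi$ is a product of at most $\ell$ factors from $\{\pi_1,\dots,\pi_q\}$.

**Corollary 1.** *For every fixed large pair $(q,k)$, this problem remains PSPACE-complete for $q$ permutations that generate a nilpotent group of class at most $k$. In particular, this holds for class at most three with $q_0$ generators.*

*Proof:* Let $S$ be context-sensitive and PSPACE-complete. Given $x$, compute $G(x)$ and $\ell=\ell_x$ as above. Take the first $O(\log(x+2))$ primes, enough for their product $M$ to exceed $\ell^k+\max_u|G_u(x)|$. Let $\Omega$ be the disjoint union of the rings $R/pR$ over these primes. Since $R$ has constant rank, $|\Omega|$ is polynomial in the size of $x$.

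The elements of $R$ with constant term 1 form a nilpotent group of class at most $k$, which acts on $\Omega$ by right multiplication. Take as generators the permutations induced by the elements $1+a$, $a\in\Sigma$, and let $\pi$ be induced by $G(x)$.

A word $y$ represents $\pi$ exactly when $\mu(y)\equiv G(x)\pmod M$. If $|y|\le\ell$, the choice of $M$ makes this equivalent to $\mu(y)=G(x)$. Every solution of this equation has length $\ell$, and a solution exists exactly when $x\in S$. ∎

### 5.3 Small alphabets and short subwords

The following lemma is a counting form of the reduction of Manders and Adleman [13]. We include the argument to show that it keeps track of the number of solutions.

**Lemma 6.** *Given positive integers $H,M,\gamma$ in binary, it is #P-hard to count the integers $x$ with $1\le x\le H$ and $M\mid x^2+\gamma$.*

*Proof:* Given positive integers $c_1,\dots,c_n$, it is #P-hard to count the vectors $\epsilon\in\{\pm1\}^n$ with $\sum_j\epsilon_jc_j=0$. This is the partition form of counting knapsack solutions (see [23]).

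Let $K$ be the least power of 2 exceeding $\sum_jc_j$. Let $p_j$ be the $j$-th odd prime, let $Q_j$ be its least power exceeding $4nK$, and put $Q=\prod_jQ_j$. Choose $\theta_j=\tau_jQ/Q_j$ with
$$1\le\tau_j\le2K,\qquad p_j\nmid\tau_j,\qquad\theta_j\equiv c_j\pmod K.$$
This is possible because the congruence has two solutions $\tau_j$ in this range and they differ by $K$. Put $H=\sum_j\theta_j<Q/2$ and $x_\epsilon=\sum_j\epsilon_j\theta_j$.

Modulo $Q_j$, the number $H$ is a unit and $x_\epsilon\equiv\epsilon_jH$. The only square roots of $H^2$ modulo the odd prime power $Q_j$ are $\pm H$. By the Chinese remainder theorem and $H<Q/2$, the map $\epsilon\mapsto x_\epsilon$ is therefore a bijection onto
$$\{x\in\mathbb Z: |x|\le H,\ x^2\equiv H^2 \ (\mathrm{mod}\ Q)\}.$$
This set is symmetric and does not contain 0. Moreover, $\sum_j\epsilon_jc_j=0$ if and only if $K\mid x_\epsilon$, that is, $K^2\mid x_\epsilon^2$.

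Take $M=QK^2$, and take $1\le\gamma\le M$ with $\gamma\equiv-H^2\pmod Q$ and $K^2\mid\gamma$. The number of vectors $\epsilon$ sought is twice the count in the statement. All these numbers are computed in polynomial time. ∎

**Theorem 3.** *Let $q\ge2$ and $k\ge4$, or let $q\ge5$ and $k\ge3$. Then every function in #P can be computed in polynomial time with an oracle in $\mathrm{NP}^{\mathrm{INV}(q,k)}$. Consequently, $\mathrm{INV}(q,k)$ is not in the polynomial hierarchy unless that hierarchy collapses.*

*Proof:* We compute the count of Lemma 6. We may assume $H\ge k$, since otherwise it can be found directly. For $\gamma,z,y\in\mathbb N$, put
$$\psi_\gamma(z,y)=\sum_{j=1}^y(Mj-z-\gamma)=\frac{My(y+1)}2-(z+\gamma)y .$$
For fixed $z$, this is minimal at $y=\lfloor(z+\gamma)/M\rfloor$. Define
$$F(\gamma)=\sum_{x=1}^H\min_{y\in\mathbb N}\psi_\gamma(x^2,y)=\sum_{x=1}^H\sum_{j\ge1}\min(0,\,Mj-x^2-\gamma).$$
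For an integer $i$, the expression $2\min(0,i)-\min(0,i-1)-\min(0,i+1)$ equals 1 if $i=0$ and 0 otherwise. So, for $\gamma\ge1$, the required count is $2F(\gamma)-F(\gamma-1)-F(\gamma+1)$. It suffices to compute $F$.

We express $F(\gamma)$ as the minimum of a function $f$ of degree at most $k$ on a set $W$ defined by equations of degree at most $k$. Letters not named below are excluded by equations of degree 1.

*Two letters.* Let $W$ be the set of words over $\{a,b\}$ with $H$ occurrences of $a$, and let
$$f=T_a\,\psi_\gamma\big((|\cdot|_a+1)^2,\ |\cdot|_b\big).$$
This function has degree at most 4.

*Five letters.* Consider the following machine with counters $X$ and $Y$.

| Transition | States | Test | Update of $(X,Y)$ |
|---|---|---|---|
| $a$ | $0\to1$ | $X=0$ | $(0,0)$ |
| $b$ | $0\to0$ | none | $(0,0)$ |
| $c$ | $0\to0$ | none | $(-1,1)$ |
| $d$ | $1\to1$ | none | $(1,-1)$ |
| $e$ | $1\to0$ | $Y=0$ | $(2,0)$ |

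Let $W$ be the set of its runs with $H$ occurrences of $a$. By Lemma 1, it is defined by equations of degree at most 3. The $i$-th stay in state 0 begins with $(X,Y)=(2i-2,0)$. So the $x$-th occurrence of $a$ is preceded by exactly $\sum_{i\le x}(2i-2)=x^2-x$ occurrences of $c$. Let
$$f=T_a\,\psi_\gamma\big(|\cdot|_c+|\cdot|_a+1,\ |\cdot|_b\big).$$
This function has degree at most 3.

In both cases, for $w\in W$,
$$f(w)=\sum_{x=1}^H\psi_\gamma(x^2,y_x),$$
where $y_x$ is the number of $b$'s before the $x$-th $a$. Every nondecreasing sequence $(y_x)$ of natural numbers occurs, and the optimal choice $y_x=\lfloor(x^2+\gamma)/M\rfloor$ is nondecreasing. Thus $\min_Wf=F(\gamma)$, and the minimum is attained by a word of length between $k$ and $\ell=5H^2+\gamma$.

To decide whether $F(\gamma)$ is at most a given integer $\theta$, guess a nonzero vector with entries in $\{0,\dots,\ell^k\}$ and ask the oracle whether it is a $k$-deck. If it is, recover the shorter counts by (2), and check the equations of $W$ and the inequality $f\le\theta$. This is an $\mathrm{NP}^{\mathrm{INV}(q,k)}$ procedure. Since $-H(H^2+\gamma)^2\le F(\gamma)\le0$, binary search finds $F(\gamma)$ with polynomially many calls.

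Toda's theorem [24] states that the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$. If $\mathrm{INV}(q,k)$ belonged to the hierarchy, then $\mathrm P^{\#\mathrm P}$, and hence the whole hierarchy, would lie in one of its levels. ∎

The problem $\mathrm{INV}(q,1)$ is trivial. The problem $\mathrm{INV}(q,2)$ is in NP: guess the letter counts and apply [11, Proposition 5.4]. We obtain the following classification.

**Corollary 2.** *Assume that the polynomial hierarchy does not collapse. Let $q\ge2$, $k\ge1$ and $(q,k)\notin\{(2,3),(3,3),(4,3)\}$. Then $\mathrm{INV}(q,k)$ is in NP if and only if $k\le2$.*

We leave these three pairs open. We also do not know the least parameters for which the problem is PSPACE-complete.

## References

1. T. Akutsu, D. Fukagawa. Inferring a graph from path frequency. *CPM 2005*, LNCS 3537, 371–382.
2. C. Bodart. Membership problems in nilpotent groups. arXiv:2401.15504.
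3. J. Chrisnata, H. M. Kiah, S. R. Karingula, A. Vardy, E. Yaakobi, H. Yao. On the number of distinct $k$-decks: enumeration and bounds. *Adv. Math. Commun.* 17 (2023), 960–978.
4. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS 2021*.
5. M. Dudík, L. J. Schulman. Reconstruction from subsequences. *J. Combin. Theory Ser. A* 103 (2003), 337–348.
6. S. Z. Fazekas, X. Huang, R. Mercaş. Subsequence analysis problems for binary Parikh matrices. arXiv:2610.06717.
7. N. Immerman. Nondeterministic space is closed under complementation. *SIAM J. Comput.* 17 (1988), 935–938.
8. M. R. Jerrum. The complexity of finding minimum-length generator sequences. *Theoret. Comput. Sci.* 36 (1985), 265–289.
9. S.-Y. Kuroda. Classes of languages and linear-bounded automata. *Inform. Control* 7 (1964), 207–223.
10. H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, C. Watkins. Text classification using string kernels. *J. Mach. Learn. Res.* 2 (2002), 419–444.
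11. M. Lohrey, A. Thumm. Word length and diameter in permutation groups. arXiv:2609.26307.
12. M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.
13. K. L. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16 (1978), 168–184.
14. B. Manvel, A. Meyerowitz, A. Schwenk, K. Smith, P. Stockmeyer. Reconstruction of sequences. *Discrete Math.* 94 (1991), 209–219.
15. A. Mateescu, A. Salomaa, S. Yu. Subword histories and Parikh matrices. *J. Comput. System Sci.* 68 (2004), 1–21.
16. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
17. B. H. Neumann, T. Taylor. Subsemigroups of nilpotent groups. *Proc. Roy. Soc. London Ser. A* 274 (1963), 1–4.
18. A. Nilforoushan, F. Parvaresh. Improved upper bound on the number of distinct $k$-decks for any $k$ and alphabet size by counting the independent parameters. arXiv:2609.23106.
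19. M. Rigo, P. Salimov. Another generalization of abelian equivalence: binomial complexity of infinite words. *Theoret. Comput. Sci.* 601 (2015), 47–57.
20. V. A. Roman'kov. Undecidability of the submonoid membership problem for free nilpotent group of class $l\ge2$ of sufficiently large rank. *Izv. Math.* 87 (2023).
21. J. Ruiz, P. García. Learning $k$-piecewise testable languages from positive data. *ICGI 1996*, LNCS 1147, 203–210.
22. S. Seki. Absoluteness of subword inequality is undecidable. arXiv:1108.2758.
23. J. Simon. On the difference between one and many. *ICALP 1977*, LNCS 52, 480–491.
24. S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM J. Comput.* 20 (1991), 865–877.
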